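# STOCHASTIC PROGRAMS WITH RECOURSE: INDEPENDENT COLUMNS AND SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper extends the theorem of Walkup and Wets on fixed recourse, Theorem (2.2) of [11], to two classes of programs with a random recourse matrix. Their theorem shows that, for a fixed matrix and data with finite variances, a decision which is almost surely feasible has expected cost less than $+\infty$. Their example (3.1) shows that one uniformly distributed entry can destroy this conclusion. We prove that, when the columns are independent of each other and of the remaining data, the mechanism of that example is the only new obstruction. We also treat dependent columns with a sufficiently smooth density.

The program is

$$\operatorname*{Inf}_x\ \bar cx+\mathcal Q(x)\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $x\in R^n$, $\mathcal Q(x)=E\{Q(x,\xi)\}$, and

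$$Q(x,\xi)=\inf\{qy\mid Wy=p-Tx,\ y\ge0\}. \tag{1.2}$$

Here $\xi=(q,p,T,W)$ is random, and $W$ is an $m\times k$ matrix with columns $W^1,\dots,W^k$. An infeasible program has value $+\infty$, and an expectation is $+\infty$ whenever its positive part is. Put $\operatorname{pos}W=\{Wy\mid y\ge0\}$ and

$$K_2=\{x\mid p-Tx\in\operatorname{pos}W\text{ with probability }1\}.$$

This set is closed and convex, and $\mathcal Q=+\infty$ outside it. The support of $(p,T)$ is denoted by $\tilde\Xi_{pT}$. Norms $|\cdot|$ are Euclidean, dual vectors $\pi$ are rows, and $\kappa$ denotes a positive constant which may change from line to line.

For fixed $W$, Theorem (2.2) of [11] describes $K_2$ through $\tilde\Xi_{pT}$ and shows that on $K_2$ the function $\mathcal Q$ is either identically $-\infty$ or finite and Lipschitz. As indicated there and developed by Wets [12], finite variances can be replaced by the weak covariance condition

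$$E\{|q|(|p|+|T|)\}<\infty. \tag{1.3}$$

The modern treatment in [9, Chapter 2] still uses fixed recourse to identify $K_2$ with $\{x\mid\mathcal Q(x)<+\infty\}$.

For random $W$, support formulas for $K_2$ are known under continuity conditions [10], general position [11, Theorem (3.6)], or lower semicontinuity of the constraint violation [2, Proposition 10]. These results do not address integrability. Römisch and Wets [8] study stability under random recourse, with hypotheses on how the dual feasible set varies with $\xi$. Our hypotheses concern only the distribution, and they allow nearly singular bases.

\* \* \* \* \*

We shall consider programs with

(i) *complete recourse*: $\operatorname{pos}W=R^m$ almost surely.

(ii) *independent recourse*: the $k+1$ random elements $W^1,\dots,W^k,(q,p,T)$ are independent. Entries within a column may be dependent or fixed. Fixed recourse is a special case.

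(iii) *smooth recourse*: given $(q,p,T)$, the matrix $W$ has a density on a product of affine subspaces, and a root of this density has a Sobolev gradient.

Section II contains the main result. For independent recourse satisfying (1.3), an inverse moment condition on each column gives $\{\mathcal Q<+\infty\}=K_2$. The condition is necessary if this conclusion is to survive the addition of fixed rows and columns. Under complete recourse a finite $\mathcal Q$ is still Lipschitz, but in general only continuity survives. Section III treats special forms of independent recourse and finds the sharp modulus of continuity for bounded data with bounded densities, nonnegative costs and a slightly stronger inverse moment. Section IV treats smooth recourse and determines the sharp order of smoothness.

## II. Stochastic Programs with Independent Recourse

Up to notation, the second stage of example (3.1) in [11] is

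$$\text{Minimize } y\quad\text{subject to}\quad wy=x,\ y\ge0, \tag{2.1}$$

with $w>0$ almost surely. Every $x>0$ belongs to $K_2$, but $\mathcal Q(x)=xE\{1/w\}$ may be infinite. The following definition excludes this behavior in every direction.

**Definition (2.2).** A random vector $a$ is *regular of order* $s>0$ if

$$E\left\{\left(\frac{1+|a|}{\ell(a)}\right)^{s}\right\}<\infty$$

for each affine function $\ell$ such that $\ell(a)>0$ almost surely. *Regular* means regular of order 1.

No uniformity in $\ell$ is required. Finitely supported vectors are regular. So are all Gaussian vectors, since for them such an $\ell(a)$ is almost surely constant. The uniform distribution on an ellipsoid of dimension at least two is regular, because the distance $t$ to a tangent hyperplane has density $O(t^{1/2})$. The uniform distribution on a polytope of positive dimension is not.

**Theorem (2.3).** *Suppose (1.1) has independent recourse.*

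*(a) There is a fixed matrix $\hat W$, depending only on the distribution of $W$ and of size bounded in terms of $m$ and $k$, such that*

$$K_2=\{x\mid p-Tx\in\operatorname{pos}\hat W\text{ for all }(p,T)\in\tilde\Xi_{pT}\}.$$

*Suppose in addition that (1.3) holds and that every column of $W$ is regular. Then:*

*(b) $\mathcal Q(x)<+\infty$ if and only if $x\in K_2$.*

*(c) Either $\mathcal Q=-\infty$ on the relative interior of $K_2$, or the restriction of $\mathcal Q$ to $K_2$ is finite, convex and continuous, with $|\mathcal Q(x)|\le\kappa(1+|x|)$.*

*(d) If the recourse is complete, then either $\mathcal Q\equiv-\infty$ or $\mathcal Q$ is finite and Lipschitz on $R^n$. In the latter case, suppose that for each $x$ the vector $p-Tx$ is almost surely not a linear combination of fewer than $m$ columns of $W$. Then $\mathcal Q$ is continuously differentiable, with $\nabla\mathcal Q(x)=-E\{\pi T\}$, where $\pi$ is the almost surely unique dual solution of (1.2).*

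Part (d) carries the Lipschitz and differentiability conclusions of Propositions (2.7) and (2.8) of [11] over from $W=[I,-I]$ to random matrices.

A *bordering* of $W$ is a matrix obtained by adjoining fixed rows and fixed columns. Borderings arise whenever deterministic constraints and activities are added to a model. The next theorem, with $s=1$, shows that regularity is exactly the condition for (b) to hold for all of them.

**Theorem (2.4).** *Let $W$ have independent columns and let $s>0$. The following are equivalent.*

*(i) Every column of $W$ is regular of order $s$.*

*(ii) For every program with fixed $q,p,T$ whose recourse matrix is a bordering of $W$, we have $E\{\max(Q(x,\xi),0)^s\}<\infty$ for all $x\in K_2$.*

Independence cannot simply be dropped. Let $w$ be standard normal, $W=[w,-w]$, $q=(1,1)$ and $p-Tx=x$. The columns are regular and the recourse is complete, yet $Q=|x|/|w|$ has infinite expectation for $x\ne0$.

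The relative interior in (c) is also needed. With the same $w$, minimize $-y$ subject to $wy=u-v$, $u+v\le x$ and $y,u,v\ge0$. Then $\mathcal Q(0)=0$, while $\mathcal Q(x)=-\infty$ for $x>0$.

The geometry behind (a) has deterministic antecedents. Hoffman [5] proved that a cover of a polyhedron by finitely many closed convex sets can be shrunk to a cover by polyhedra. Lawrence and Soltan [6] proved that the intersection of the convex transversals of a finite family of convex sets is a polytope; see also [1]. Part (a) is an almost sure, conical counterpart of their result. The new ingredient is the estimate (2.7) below, in which each column occurs only once, so that first inverse moments suffice.

We devote the rest of this section to the proofs. The first lemma is a version of Hoffman's covering theorem for cones which need not be closed. A convex cone may here be empty or omit the origin. The *cells* of a finite family of linear functionals are the nonempty sets obtained by prescribing the sign ($+$, $0$ or $-$) of each functional.

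**Lemma (2.5).** *Let convex cones $A_0,\dots,A_k$ cover a finite-dimensional linear space $V$. Then there is a family of linear functionals, of size bounded in terms of $k$ and $\dim V$, each of whose cells lies in some $A_j$.*

*Proof.* We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Let $P$ be a cube centered at the origin. For $v\in P$ put $\sigma(v)=\{j\mid v\in\operatorname{cl}A_j\}$, and let $F(v)$ be the smallest face of $P$ containing $v$. Choose a set $X\subset P$ with one representative of each pair $(\sigma(v),F(v))$ that occurs. Put $P_j=\operatorname{conv}(X\cap\operatorname{cl}A_j)$.

We claim that the $P_j$ cover $P$. If $z\in P$ lies in none of them, choose $u_j$ with $\langle u_j,v-z\rangle>0$ for all $v\in P_j$. On $P\times\operatorname{conv}\{u_0,\dots,u_k\}$ consider the correspondence

$$(v,u)\ \mapsto\ \operatorname*{argmin}_{P}\langle u,\cdot\rangle\ \times\ \operatorname{conv}\{u_j\mid j\in\sigma(v)\}.$$

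It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $(v,u)$. Let $v'\in X$ represent $(\sigma(v),F(v))$. Since $v'\in F(v)$, it also minimizes $\langle u,\cdot\rangle$ on $P$, and $\langle u,v'-z\rangle\le0$. But $v'\in P_j$ for every $j\in\sigma(v)$, so $\langle u,v'-z\rangle>0$. This contradiction proves the claim.

The polyhedral cones generated by the nonempty $P_j$ thus cover $V$ and lie in the respective $\operatorname{cl}A_j$. Take the facet functionals of those which have full dimension. An open cell of this family meets the interior of one such cone, and hence is contained in it. It therefore lies in $\operatorname{int}\operatorname{cl}A_j=\operatorname{int}A_j$ for some $j$.

In the kernel of each facet functional, apply the induction hypothesis to the traces of the $A_j$. Extend the resulting functionals to $V$ and adjoin them to the family. Each new cell lies in an old open cell or in a cell constructed in one of the kernels. The bound on the size follows inductively, since $X$ has at most $2^{k+1}3^{\dim V}$ points. ‖

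For a matrix with independent columns define

$$C=\{h\in R^m\mid h\in\operatorname{pos}W\text{ almost surely}\},$$

$$A_j=\{\pi\mid\pi W^j>0\text{ almost surely}\},\qquad N=R^m\setminus(A_1\cup\dots\cup A_k).$$

**Lemma (2.6).** *Let $W$ have independent columns. Then $C=\{h\mid\pi h\le0\text{ for all }\pi\in N\}$, and $C$ is a polyhedral cone whose number of generators is bounded in terms of $m$ and $k$. Moreover, there are finite sets $E_j\subset A_j$ such that, with probability 1, every $h\in C$ equals $Wy$ for some $y\ge0$ satisfying*

$$\sum_jy_j\le M|h|,\qquad M=\prod_{j=1}^k\Big(1+(1+|W^j|)\sum_{e\in E_j}\frac1{eW^j}\Big). \tag{2.7}$$

*Proof.* Let $N^\circ=\{h\mid\pi h\le0\text{ for all }\pi\in N\}$. If $\pi\in N$, each of the independent events $\pi W^j\le0$ has positive probability. So $\pi W\le0$ with positive probability, and therefore $C\subset N^\circ$.

Let $A_0$ be the convex cone generated by $N$. Apply Lemma (2.5) to $A_0,\dots,A_k$. Adjoin the coordinate functionals, so that the closure of each cell lies in an orthant. Label each cell by the index of one $A_j$ containing it; the cell $\{0\}$ necessarily has label 0. The cells of label 0 cover $N$ and lie in $A_0$. Thus $N^\circ$ is the polar of their union, and it is polyhedral of bounded size.

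In every cell $D$ of label $j\ge1$ choose a unit vector $e_D$, and let $E_j$ be the set of these vectors. The cone $\operatorname{cl}D$ has finitely many generators, each a limit of points of $A_j$. Hence, outside a single null set, all such cells satisfy

$$e_DW^j>0,\qquad \pi W^j\ge0\ \text{ for all }\pi\in\operatorname{cl}D. \tag{2.8}$$

Fix $W$ satisfying (2.8), a vector $h\in N^\circ$, and a vector $\pi$ with $\pi W^j\le1$ for all $j$. We show that $\pi h\le M|h|$.

Put $\pi_0=\pi$. As long as the cell $D_i$ containing $\pi_i$ has a nonzero label, put

$$e_i=e_{D_i},\qquad \pi_{i+1}=\pi_i-\lambda_ie_i,$$

where $\lambda_i>0$ is the largest number for which $\pi_{i+1}\in\operatorname{cl}D_i$. It is finite because $\operatorname{cl}D_i$ lies in an orthant. The next cell has smaller dimension and lies in $\operatorname{cl}D_i$. The process therefore ends at a point $\pi_t$ in a cell of label 0, and

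$$\pi h=\pi_th+\sum_i\lambda_ie_ih\le|h|\sum_i\lambda_i .$$

Suppose that the label $j\ge1$ first occurs at step $i$, and put $S=\sum_{l<i}\lambda_l$. Then

$$\pi_iW^j\le1+S|W^j|\le(1+S)(1+|W^j|).$$

In the representation $\pi_i=\pi_t+\sum_{l\ge i}\lambda_le_l$ every term lies in $\operatorname{cl}D_i$, and so has a nonnegative product with $W^j$ by (2.8). Consequently $\lambda_le_lW^j\le\pi_iW^j$ for all $l\ge i$. No cell is used twice, so the total length $\Lambda_j$ of the steps of label $j$ satisfies

$$\Lambda_j\le(1+S)(1+|W^j|)\sum_{e\in E_j}\frac1{eW^j}.$$

Now $S$ is at most the sum of the $\Lambda_{j'}$ over labels which first occur before step $i$. Taking the labels in order of first occurrence, we obtain $1+\sum_j\Lambda_j\le M$. Thus $\pi h\le M|h|$.

The linear program $\max\{\pi h\mid\pi W^j\le1\text{ for all }j\}$ is feasible and has value at most $M|h|$. By duality there is $y\ge0$ with $Wy=h$ and $\sum_j y_j\le M|h|$. This proves (2.7) for all $h\in N^\circ$, and also that $N^\circ\subset C$. ‖

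The next lemma needs no independence. Let $H=\{p-Tx\mid x\in K_2\}$, except that we take $H=R^m$ when the recourse is complete.

**Lemma (2.9).** *Suppose there is a random variable $M\ge0$ with $E\{M|q|(|p|+|T|)\}<\infty$ such that, almost surely, every $h\in H$ equals $Wy$ for some $y\ge0$ with $|y|\le M|h|$. Then conclusions (b), (c) and (d) of Theorem (2.3) hold.*

*Proof.* Put $B=M|q|(|p|+|T|)$. Almost surely $Q(x,\xi)\le B(1+|x|)$ for all $x\in K_2$. This gives (b).

Suppose $\mathcal Q(x_0)>-\infty$ at a relative interior point $x_0$ of $K_2$. Then $Q(x_0,\cdot)$ is integrable, and the dual of (1.2) is almost surely feasible. So $Q(\cdot,\xi)$ is almost surely a maximum of finitely many affine functions on $K_2$.

Choose $\varepsilon>0$ such that $K_2$ contains the closed relative ball of radius $\varepsilon$ about $x_0$. For $x\in K_2\setminus\{x_0\}$ put $\tau=|x-x_0|/\varepsilon$ and $x'=x_0-(x-x_0)/\tau\in K_2$. Convexity gives

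$$Q(x,\xi)\ge(1+\tau)Q(x_0,\xi)-\tau Q(x',\xi).$$

Since $|x'|\le|x_0|+\varepsilon$, it follows that $|Q(x,\xi)|\le B'(1+|x|)$ on $K_2$ for an integrable $B'$. Dominated convergence proves (c).

Under complete recourse $K_2=R^n$. Suppose $\mathcal Q$ is finite. Adding a short nonnegative solution of $Wy=T(x'-x)$ to an optimal solution at $x'$ gives

$$Q(x,\xi)-Q(x',\xi)\le M|q||T||x-x'|,$$

so $\mathcal Q$ is Lipschitz. Under the last hypothesis of (d), an optimal basis at $x$ is almost surely nondegenerate. The dual solution $\pi$ is then unique, and $Q(\cdot,\xi)$ is affine near $x$ with gradient $-\pi T$. The displayed bound permits differentiation under the expectation. Finally, a convex function with partial derivatives everywhere is continuously differentiable. ‖

*Proof of Theorem (2.3).* By Lemma (2.6) we can write $C=\operatorname{pos}\hat W$. By Fubini's theorem, $x\in K_2$ if and only if $p-Tx\in C$ almost surely. As $C$ is closed, this proves (a). It also shows that $H\subset C$ almost surely.

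If the columns are regular, the factors of $M$ in (2.7) are independent and integrable. Since $M$ is also independent of $(q,p,T)$, condition (1.3) allows us to apply Lemma (2.9). ‖

*Proof of Theorem (2.4).* Bordering preserves independence and regularity of the columns. Under (i), the variable $M$ belonging to the bordered matrix has a finite moment of order $s$. Since $Q(x,\xi)\le M|q||p-Tx|$ on $K_2$, (ii) follows.

Conversely, let $\ell(a)=\gamma_0+\gamma a$ be almost surely positive at $a=W^j$. Consider

$$\begin{aligned}\text{Minimize}\quad&y_j+\textstyle\sum_i(u_i+v_i)\\ \text{subject to}\quad&Wy-u+v=0,\\ &\gamma_0y_j+\gamma(u-v)=x,\\ &\textstyle\sum_{i\ne j}y_i=0,\qquad y,u,v\ge0.\end{aligned}$$

Its matrix is a bordering of $W$. The constraints force $u-v=y_jW^j$ and $y_j\ell(W^j)=x$. Hence $1\in K_2$ and

$$Q(1,\xi)=\frac{1+\sum_i|W_{ij}|}{\ell(W^j)}.$$

Thus (ii) implies (i). ‖

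## III. Special Forms of Independent Recourse

Theorem (3.6) of [11] describes $K_2$ scenario by scenario when the columns are almost surely in general position. Fixed slack columns and sparsity often violate that assumption. For independent columns with densities it is unnecessary. By the *affine hull* of a column we mean the affine hull of its support. A fixed column is regarded as having a density on its affine hull.

**Proposition (3.1).** *Suppose (1.1) has independent recourse and each column has a density on its affine hull. Let $\Gamma_j$ be the relative interior of the convex hull of the support of $W^j$. Then $x\in K_2$ if and only if $p-Tx\in\operatorname{pos}W$ for all $W\in\Gamma_1\times\dots\times\Gamma_k$ and all $(p,T)\in\tilde\Xi_{pT}$.*

*Proof.* We claim that $\pi\in A_j$ if and only if $\pi a>0$ for all $a\in\Gamma_j$. This is clear if $\pi W^j$ is almost surely constant. Otherwise $\pi W^j$ has no atoms and $\pi\Gamma_j$ is an open interval, so both conditions say that the essential infimum of $\pi W^j$ is nonnegative.

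Hence $N$ consists of those $\pi$ for which $\pi W\le0$ for some $W\in\prod\Gamma_j$. By Lemma (2.6) and Farkas' lemma, $C$ is the intersection of the corresponding cones $\operatorname{pos}W$. Now apply Theorem (2.3)(a). ‖

We turn to independent entries. By Definition (2.2), a scalar $w$ is regular if and only if it has a finite mean and $E\{1/|w-e|\}<\infty$ at each finite endpoint $e$ of the convex hull of its support which is not an atom. Lognormal variables and gamma variables of shape greater than one qualify. For inequality constraints we recover the dichotomy in part (d) of Theorem (2.2) of [11], with continuity in place of the Lipschitz property.

**Proposition (3.2).** *Let $W=[U,-I]$ and $q=(q',0)$. Suppose the entries of $U$ are regular, mutually independent, and independent of $(q,p,T)$, and suppose (1.3) holds. Then there is a polyhedral cone $\hat\psi$, depending only on the distribution of $U$, with the following property. If $\hat\psi$ contains the support of $q'$, then $\mathcal Q$ is finite, convex and continuous on $K_2$. Otherwise $\mathcal Q=-\infty$ on all of $K_2$.*

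*Proof.* We first check that a vector $a$ with independent regular entries is regular. If $\ell(a)>0$ almost surely, independence lets us write $\ell(a)=\gamma+\sum_i\ell_i(a_i)$, where $\gamma\ge0$ and each $\ell_i(a_i)$ is affine in $a_i$ with essential infimum zero. If $\gamma>0$, finite means suffice. If $\gamma=0$, some $\ell_i(a_i)$ is almost surely positive, since otherwise all would vanish together with positive probability. Then

$$\frac{1+|a|}{\ell(a)}\le\frac{1+|a_i|}{\ell_i(a_i)}\prod_{l\ne i}(1+|a_l|),$$

which is integrable.

Thus both $W$ and $[U^{\mathsf T},I]$ have independent regular columns. Apply Lemma (2.6) to the second matrix, obtaining a cone $\hat\psi$ and an integrable function $M^*$ of $U$. The dual constraints of (1.2) are $\pi U\le q'$, $\pi\ge0$.

If $q'\in\hat\psi$ almost surely, they have a solution with $|\pi|\le M^*|q'|$. So $Q\ge-M^*|q'||p-Tx|$, which is integrable, and the second alternative of Theorem (2.3)(c) holds. Otherwise Fubini's theorem shows that the dual is infeasible with positive probability. Together with Theorem (2.3)(b), this gives $\mathcal Q=-\infty$ on $K_2$. ‖

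The Lipschitz property can really be lost. In the following setting, each random column costs at most one logarithm, and it can cost that much.

**Proposition (3.3).** *Suppose (1.1) has independent recourse, $\xi$ is bounded, and $q\ge0$. Suppose exactly $d\ge1$ columns are not fixed, and that each of them has a bounded density on its affine hull and is regular of some order $s>1$. Then on each bounded subset of $K_2$,*

$$|\mathcal Q(x)-\mathcal Q(x')|\le\kappa\,t\log^d(1/t),\qquad 0<t=|x-x'|\le\tfrac12.$$

*For every $d$ there is such a program for which this order is attained.*

*Proof.* We use a standard sublevel estimate. If $g$ is affine in each of the $d$ random columns and is not identically zero on the product of their affine hulls, then

$$P\{|g|\le\varepsilon\}\le\kappa\,\varepsilon\log^{d-1}(1/\varepsilon),\qquad0<\varepsilon\le\tfrac12. \tag{3.4}$$

To prove it, use induction on $d$. We may assume that some affine coordinate of the last column has a coefficient $g_1\not\equiv0$, which depends only on the other columns. Since the density and its support are bounded, the probability in (3.4) is at most $\kappa E\{\min(1,\varepsilon/|g_1|)\}$. For $d=1$, $g_1$ is a constant. For $d>1$ the expectation equals $\int_0^1P\{|g_1|<\varepsilon/u\}\,du$, and the induction hypothesis gives (3.4).

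Let $\Delta$ be the least of 1 and the absolute values of the nonzero minors of $W$. Applying (3.4) to each minor which is not identically zero, we get the same estimate for $\Delta$.

The optimal value of (1.2) is continuous and piecewise linear in the right-hand side on $\operatorname{pos}W$, each piece coming from a basis. By Cramer's rule its Lipschitz constant is at most $\kappa/\Delta$. Also $0\le Q\le\kappa M$ on bounded subsets of $K_2$, with $M$ as in (2.7) and $E\{M^s\}<\infty$. For $\theta=t^{2s/(s-1)}$, Hölder's inequality gives

$$|\mathcal Q(x)-\mathcal Q(x')|\le\kappa t\,E\{\Delta^{-1};\,\Delta>\theta\}+\kappa P\{\Delta\le\theta\}^{1-1/s}.$$

By (3.4), the first term is at most $\kappa t\log^d(1/t)$ and the second is at most $\kappa t$.

For sharpness, let $w_1,\dots,w_d$ be independent with density $1-|w|$ on $[-1,1]$, which is regular of every order $s<2$. Write $y_0=x$, and minimize $z$ over nonnegative second-stage variables subject to

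$$w_iy_i=u_i-v_i,\quad u_i+v_i\le y_{i-1}\quad(1\le i\le d),\qquad z+y_d\ge1.$$

Then $K_2=[0,\infty)$ and $Q=\max(0,1-x/|w_1\cdots w_d|)$. For small $x>0$,

$$\mathcal Q(0)-\mathcal Q(x)\ge x\prod_iE\{|w_i|^{-1};\,|w_i|\ge x^{1/d}\}\ge\kappa x\log^d(1/x).\quad‖$$

## IV. Stochastic Programs with Smooth Recourse

We now drop all independence assumptions. Let $L_1,\dots,L_k$ be fixed affine subspaces of $R^m$, parallel to linear subspaces $V_1,\dots,V_k$, and suppose $W\in L=L_1\times\dots\times L_k$. This allows any pattern of fixed and random entries.

Call $j_1,\dots,j_i$ a *chain* if $V_{j_l}\not\subset V_{j_1}+\dots+V_{j_{l-1}}$ for each $l$, the empty sum being $\{0\}$. The *depth* $r$ of $L$ is the greatest length of a chain. Fixed recourse has depth 0. If the random entries fill a submatrix, the depth is 1.

The recourse is *smooth of order* $s\ge1$ if, given $(q,p,T)$, the matrix $W$ has a density $f$ on $L$ such that $f^{1/s}$ is weakly differentiable on all of $L$ and

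$$E\Big\{\int_L|\nabla f^{1/s}|^s\Big\}<\infty.$$

For $s=2$ this says that the Fisher information is finite. The support need not be convex or connected.

**Theorem (4.1).** *Let $L$ have depth $r\ge1$, and let the recourse be smooth of order $s$, where $s>1$ and $s\ge r$. Suppose that*

$$Y=|q|(|p|+|T|)(1+|W|)^{2r+1}$$

*has a finite moment of order $s/(s-r)$, or is bounded if $s=r$. Then conclusions (b), (c) and (d) of Theorem (2.3) hold.*

In particular, for bounded data and depth at most two, finite Fisher information suffices.

Neither inequality on $s$ can be relaxed, even for bounded data. Write $y_0=x$ and consider

$$\text{Minimize }y_r\quad\text{subject to}\quad w_iy_i=y_{i-1},\ y_i\ge0\quad(1\le i\le r),$$

with all $w_i>0$ almost surely. The depth is $r$, $K_2=[0,\infty)$, and $Q=x/(w_1\cdots w_r)$.

For $1\le s<r$ take $f^{1/s}=\kappa\chi(w/|w|)\zeta(|w|)$. Here $\chi\ge0$ is a nonzero smooth function on the sphere supported in the open positive orthant, and $\zeta\ge0$ is a smooth cutoff equal to 1 near zero. The gradient is $O(1/|w|)$, so the recourse is smooth of order $s$. But $\mathcal Q(x)\ge x\int f|w|^{-r}=\infty$ for $x>0$.

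For $r=s=1$, take a compactly supported, absolutely continuous density which vanishes for $w\le0$ and is proportional to $1/\log(1/w)$ for small $w>0$. Again $\mathcal Q(x)=\infty$ for $x>0$.

We conclude with the proof of Theorem (4.1). It rests on a bound which lies between that of Hoffman [4], where no coefficient is perturbed, and that of Renegar [7], where all are. Hoffman's theorem states that the distance to the solution set of a fixed consistent finite linear system is at most a constant times the largest violation.

**Lemma (4.2).** *Let $L$ have depth $r$, let $W\in L$, and let $0<\delta\le1$. Suppose $h\in\operatorname{pos}W'$ for every $W'\in L$ with $\max_j|W'^j-W^j|\le\delta$. Then $h=Wy$ for some $y\ge0$ with*

$$\sum_jy_j\le\kappa(1+|W|)^{2r+1}\delta^{-r}|h|,$$

*where $\kappa$ depends only on $L$.*

*Proof.* Put $\omega=1+|W|$ and $\theta_i=(\omega^2/\delta)^i$. Let $\Pi_j$ be the orthogonal projection on $V_j$, and let $a_j$ be the point of $L_j$ nearest the origin, so that $|W^j-a_j|\le|W^j|$. By duality it suffices to prove $\pi h\le\kappa\omega\theta_r|h|$ whenever $\pi W^j\le1$ for all $j$.

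Suppose we have a chain $j_1,\dots,j_i$ with $|\Pi_{j_l}\pi|\le\kappa\theta_i$ for all $l$. We start from the empty chain. Let

$$S=\{j\mid V_j\subset V_{j_1}+\dots+V_{j_i}\}.$$

For $j\in S$ we have $|\Pi_j\pi|\le\kappa\theta_i$, and hence $\pi a_j\le\kappa\omega\theta_i$. Hoffman's theorem gives $\pi'$ with

$$\Pi_j\pi'=0,\quad\pi'a_j\le0\quad(j\in S),\qquad|\pi-\pi'|\le\kappa\omega\theta_i .$$

Thus $\pi'W^j\le0$ for $j\in S$, and $\pi'W^j\le\kappa\omega^2\theta_i$ for all $j$.

Suppose first that $\pi'W^j\le\delta|\Pi_j\pi'|$ for all $j$. Move each column with $\Pi_j\pi'\ne0$ a distance $\delta$ in the direction $-\Pi_j\pi'$. The resulting $W'\in L$ satisfies $\pi'W'\le0$. Therefore $\pi'h\le0$, and $\pi h\le\kappa\omega\theta_i|h|$ as required.

Otherwise some $j$, necessarily outside $S$, has $\delta|\Pi_j\pi'|<\kappa\omega^2\theta_i$. Then $|\Pi_j\pi|\le\kappa\theta_{i+1}$, and we append $j$ to the chain. This can happen at most $r$ times. There are finitely many chains, so the constants depend only on $L$. ‖

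*Proof of Theorem (4.1).* Condition on $(q,p,T)$, let $H$ be as in Lemma (2.9), and put

$$Z=\{W\in L\mid H\not\subset\operatorname{pos}W\}.$$

Since $\operatorname{pos}W$ is closed, the inclusion can be tested on a countable dense subset of $K_2$, or of $R^m$ under complete recourse. Hence, for almost every $(q,p,T)$, the density $f$ vanishes almost everywhere on $Z$. Let $\delta(W)$ be the distance from $W$ to $Z$, with $\delta=\infty$ if $Z$ is empty. It is a Borel function of $\xi$, because each condition $\delta<\rho$ defines a countable union of semialgebraic sets.

If $W_0\in Z$, Farkas' lemma gives $\pi$ and $h\in H$ with $\pi W_0\le0<\pi h$. Then $Z$ contains

$$\{W\in L\mid\pi W^j\le\pi W_0^j\text{ for all }j\}.$$

Reflecting the columns separately about those of $W_0$ shows that this set fills at least the fraction $2^{-k}$ of every ball in $L$ centered at $W_0$.

We now follow the proof of the pointwise Hardy inequality of Hajłasz [3]. Put $g=f^{1/s}$, and let $G$ be the Hardy–Littlewood maximal function of $|\nabla g|$. Let $W$ be a Lebesgue point of $g$ and let $\rho>\delta(W)$. The ball $B$ of radius $2\rho$ about $W$ contains a ball of radius $\rho$ centered in $Z$. So $g$ vanishes on a fixed fraction of $B$.

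Poincaré's inequality bounds the mean of $|g-g_B|$ over $B$ by $\kappa\rho G(W)$, where $g_B$ is the mean of $g$. It follows that $g_B\le\kappa\rho G(W)$. Summing the same inequality over concentric balls of successively halved radii gives $|g(W)-g_B|\le\kappa\rho G(W)$.

Letting $\rho$ decrease to $\delta(W)$, we obtain $g\le\kappa\delta G$ almost everywhere when $Z$ is nonempty. In particular $\delta>0$ almost surely. Since $s>1$, the maximal theorem yields

$$\int_{\{f>0\}}f\,\delta^{-s}\le\kappa\int_LG^s\le\kappa\int_L|\nabla g|^s,$$

with $\kappa$ depending only on $L$ and $s$. This is trivially true when $Z$ is empty. Taking expectations gives $E\{\delta^{-s}\}<\infty$.

Apply Lemma (4.2) with radius $\min\{1,\delta(W)/(2\sqrt k)\}$. It provides the solutions required in Lemma (2.9), with

$$M=\kappa(1+|W|)^{2r+1}(1+\delta^{-r}).$$

By Hölder's inequality,

$$E\{M|q|(|p|+|T|)\}=\kappa E\{Y(1+\delta^{-r})\}<\infty,$$

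and Lemma (2.9) completes the proof. ‖
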